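# Which Decision Regions Fill the Belief Space? Power Allocation over Many Identical Gilbert-Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter divides a fixed power equally among a subset of $N$ identical Gilbert-Elliott channels, observes the channels it uses, and maximizes its reward with discount factor $\beta$. Each subset has a decision region in the cube of beliefs. Volumes computed for $N=3$ have suggested that one should use either one channel or all of them. We ask which regions carry the volume when $N$ is large. We assume that the probabilities of becoming and of staying good satisfy $0<\lambda_0<\lambda_1<1$. We also assume that the net rate on $k$ channels just seen good increases to a limit with a deficit of order $1/k$, as Shannon rates do. On almost all of $[\lambda_0,\lambda_1]^N$, the cube containing every belief after the first slot, an optimal action consists of exactly the $K$ best channels. The order of $K$ is $\sqrt N$ if $\beta<\lambda_1$, $\sqrt{N\ln N}$ if $\beta=\lambda_1$, and $N^{\ln\lambda_1/\ln(\beta\lambda_1)}$ if $\beta>\lambda_1$. On almost all of $[0,1]^N$ the order is always $\sqrt N$, and $K$ is asymptotic to the myopic number if and only if $\beta\ge\lambda_1$. We also give a five-channel system in which every optimal action skips a better channel for a worse one.

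## I. Introduction

A radio with many parallel fading channels has to decide how widely to spread its power. Spreading helps because rate is concave in power and because every channel that is used returns feedback. It also hurts, because some power goes to channels that are less likely to be good. When the channels have memory, the feedback has future value and the choice becomes a sequential decision problem.

We consider the model of Li, Tang and Krishnamachari [1], in which the power is split equally over any subset of $N$ identical Gilbert-Elliott channels. That paper measures the importance of an action by the volume of its decision region. From volumes computed for $N=3$, it concludes that the transmitter should either use every channel or gamble on one, and it leaves $N>3$ open. We ask what this measure says in high dimension: *which of the $2^N$ regions fill the belief space as $N$ grows?*

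The closest earlier works, besides [1], are the two-channel studies [2] and [3]; the latter also computes areas of decision regions. For general $N$, the optimal policy is understood when the number of channels per slot is prescribed. Under positive correlation it is optimal to take the highest beliefs, both for one channel [4], [5] and for any fixed number [6]. With one channel, the throughput saturates geometrically in $N$ [4]. In [7] the highest beliefs are shown not to be optimal for a different reward, which pays one unit if any sensed channel is good. The number of active subchannels is optimized in wideband models such as [8] and [9], but there the current choice does not affect what is known in later blocks. In our setting that number is a control and also determines what is learned. To our knowledge, the volumes have not been studied beyond $N=3$.

Our contributions, all under assumptions (A1)–(A3) of Section II, are as follows.

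1. We prove two exact properties of the optimal policy, with a constant $k_0$ independent of $N$. After the first slot, an optimal action with at least $k_0$ channels consists of the highest beliefs. After the second slot, if at least $k_0$ channels have just been found good, the unique optimal action is to reuse exactly those. A five-channel example shows that the first property needs its size condition.
2. For large actions with beliefs near $\lambda_1$, we reduce the $N$-dimensional problem to a scalar Bellman equation, with vanishing relative error in the loss.
3. We locate the volume in both $[\lambda_0,\lambda_1]^N$ and $[0,1]^N$ and find a transition at $\beta=\lambda_1$. In $[0,1]^N$, the regions for one channel and for all channels have exponentially small volume.

## II. Problem Formulation

### A. Channel model and assumptions

The $N$ channels are independent two-state Markov chains in slots $t=0,1,\dots$. A good channel stays good with probability $\lambda_1$, and a bad channel becomes good with probability $\lambda_0$, where $0<\lambda_0<\lambda_1<1$. We write
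$$\lambda=\lambda_1,\qquad \sigma=\lambda_1-\lambda_0,\qquad T(x)=\lambda_0+\sigma x,\qquad \omega=\frac{\lambda_0}{1-\sigma}.$$
The stationary probability $\omega$ is the fixed point of $T$, and $\lambda_0<\omega<T(\lambda)<\lambda$.

An action is a possibly empty set $S$ of channels. If $|S|=k$, each channel in $S$ gets power $P/k$. It earns $R_k$ if good and loses $C_k$ if bad, and its state is then revealed. The power $P$ is fixed, so the same sequences $R_k,C_k$ serve for every $N$. We assume the following.

- **(A1)** $R_k>0$ and $C_k\ge0$ are nonincreasing, while $kR_k$ and $kC_k$ are nondecreasing.
- **(A2)** $kR_k=R-r/k+O(k^{-2})$ and $kC_k=C-r'/k+O(k^{-2})$.
- **(A3)** $\Gamma_k=k(\lambda R_k-(1-\lambda)C_k)$ increases strictly from $\Gamma_0=0$, and $b=\lambda r-(1-\lambda)r'>0$.

Assumption (A1) is the weak form of the monotonicity assumed in [1]; the other two are additional. Together they imply $r>0$. All three hold for Shannon rates $R_k=\log_2(1+P/k)$ with penalties $C_k=\theta R_k$, provided $\lambda>\theta/(1+\theta)$. If that inequality fails, no action has positive expected reward after the first slot.

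### B. Formulation of the partially observable Markov decision problem

The belief vector $p\in[0,1]^N$ lists the conditional probabilities that the channels are good. It is a sufficient statistic [10]. Let $\bar p_S$ be its average over $S$. Let $p^S$ be the random next belief under action $S$. Its coordinates in $S$ are independently $\lambda$ with probability $p_j$ and $\lambda_0$ otherwise, and its other coordinates are $T(p_j)$.

Put $a_k=R_k+C_k$ and $A_k=ka_k$, with $A_0=0$. Then $A_k\uparrow A=R+C$. The immediate reward for $|S|=k\geq 1$ is
$$g_S(p)=a_k\sum_{j\in S}p_j-kC_k ,$$
and $g_\emptyset=0$. Let $V(p)$ be the optimal discounted reward, with $0<\beta<1$.

It is convenient to work with losses. Put $\Gamma=\lim_k\Gamma_k$ and $\epsilon_k=\Gamma-\Gamma_k$. The $\epsilon_k$ are positive and strictly decreasing, with
$$\epsilon_k=b/k+O(k^{-2}),\qquad \epsilon_{k-1}-\epsilon_k=O(k^{-2}). \tag{1}$$
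The immediate loss is
$$\ell_S(p)=\Gamma-g_S(p)=\epsilon_k+a_k\sum_{j\in S}(\lambda-p_j). \tag{2}$$
The optimal loss $W=\Gamma/(1-\beta)-V$ satisfies the Bellman equation [11]
$$W(p)=\min_S L_S(p),\qquad L_S(p)=\ell_S(p)+\beta\,EW(p^S). \tag{3}$$
We use the same symbol $W$ for vectors of every length. The decision region of $S$ is $\Phi_S=\{p:L_S(p)=W(p)\}$.

From slot 1 on, the belief lies in the *inner cube* $Q_N=[\lambda_0,\lambda_1]^N$, where all losses are nonnegative. For $q\in Q_N$, let $\Lambda(q)=\{j:q_j=\lambda\}$ and $m(q)=|\Lambda(q)|$.

***Definition 1:*** An action $S$ is *sorted* at $p$ if $p_i\ge p_j$ for all $i\in S$ and $j\notin S$. A vector $q\in Q_N$ is *separated* if $q_j\le T(\lambda)$ for all $j\notin\Lambda(q)$.

From slot 2 on, the belief is separated, and $\Lambda$ is the set of channels found good in the preceding slot.

Constants and asymptotic notation may depend on $\lambda_0,\lambda_1,\beta$ and the reward sequences, but never on $N$ or the belief. We write $u\sim v$ for $u/v\to1$.

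We will use one elementary estimate repeatedly. If $M$ is a sum of independent Bernoulli variables with mean $s$, and $\phi(m)\to0$ is a fixed sequence, then
$$E\frac1{M+1}\le\frac1s,\qquad E\frac{\phi(M)}{M+1}=o(1/s)\quad(s\to\infty). \tag{4}$$
The first bound follows by integrating $Ez^M\le e^{-s(1-z)}$ over $[0,1]$. The second then follows from $\Pr[M<s/2]\le e^{-s/8}$.

## III. Structure of the Optimal Policy

We first bound the value of one more reliable channel, uniformly in $N$. We then derive the exact properties of optimal actions and the scalar reduction.

### A. Properties of the value function

Define
$$w(m)=\sum_{t\ge0}\beta^tE\,\epsilon_{\mathrm{Bin}(m,\lambda^t)} .$$
This sequence is nonincreasing and tends to $0$. The symmetry and concavity in the next lemma correspond to Lemmas 3 and 2 of [1].

***Lemma 1:***

(a) $W$ is continuous and symmetric. It is nonincreasing and concave in each coordinate. Deleting a channel does not decrease it.

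(b) If $S\subseteq S'$, then $EW(p^{S'})\le EW(p^S)$.

(c) At $q\in Q_N$, every optimal action contains $\Lambda(q)$.

(d) For $q\in Q_N$, we have $0\le W(q)\le w(m(q))$.

*Proof:* (a) Apply value iteration, which converges uniformly, and suppose the current iterate has the properties in the first two sentences. In an unused coordinate, $L_S$ is nonincreasing and concave because $T$ is increasing and affine. In a used coordinate, $L_S$ is affine with negative slope. Taking the minimum over $S$ preserves these properties, as well as continuity and symmetry. The statement on deletion holds because a channel can be ignored.

(b) Apply Jensen's inequality in each coordinate of $S'\setminus S$, using $T(x)=x\lambda+(1-x)\lambda_0$.

(c) Adding a channel of belief $\lambda$ strictly lowers (2). By (b), it does not raise the future loss.

(d) Use $\Lambda(q)$, and afterwards keep only the channels that have been good in every slot. This policy has loss $w(m(q))$. ∎

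The next lemma is the key estimate. It says that the marginal values of all channels add up to at most a constant times the loss. Inequalities of this shape are called self-bounding in the concentration literature [12]. Write $q_{-j}$ for $q$ with channel $j$ deleted, and put
$$\kappa=\sup_{k\ge1}\frac{k(\epsilon_{k-1}-\epsilon_k)}{\epsilon_k},$$
which is finite by (1).

***Lemma 2:*** For all $q\in Q_N$,
$$\Delta(q):=\sum_{j=1}^N\big[W(q_{-j})-W(q)\big]\le\kappa W(q). \tag{5}$$
Consequently, if at least $m$ coordinates other than $j$ equal $\lambda$, then raising $q_j$ to $\lambda$ lowers $W$ by at most $\kappa w(m)/(m+1)$.

*Proof:* Let $S$ be optimal at $q$, with $|S|=k$. Using $S\setminus\{j\}$ in the system without channel $j$ gives
$$W(q_{-j})\le\ell_{S\setminus\{j\}}(q)+\beta EW\big((q^S)_{-j}\big).$$
For $k\ge1$, equation (2) and $A_{k-1}\le A_k$ give
$$\sum_{j\in S}\big[\ell_{S\setminus\{j\}}-\ell_S\big]=k(\epsilon_{k-1}-\epsilon_k)+(A_{k-1}-A_k)\sum_{j\in S}(\lambda-q_j)\le\kappa\epsilon_k\le\kappa\ell_S .$$
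For $k=0$ the sum is empty. In both cases $\Delta(q)\le\kappa\ell_S(q)+\beta E\Delta(q^S)$, so
$$\Delta(q)-\kappa W(q)\le\beta E\big[\Delta(q^S)-\kappa W(q^S)\big].$$
Taking the supremum over $Q_N$, which is finite, proves (5).

Now let $\hat q$ be $q$ with coordinate $j$ raised to $\lambda$. All terms of $\Delta(\hat q)$ are nonnegative, and by symmetry at least $m+1$ of them equal $W(\hat q_{-j})-W(\hat q)$. The second claim follows from $W(q)\le W(\hat q_{-j})$ and $W(\hat q)\le w(m)$. ∎

***Lemma 3:*** There is a sequence $\xi_k\downarrow0$ with the following property. Let $S$ be optimal at $\hat q\in Q_N$, with $|S|\ge k\ge1$. If $q\in Q_N$ satisfies $q\le\hat q$ and agrees with $\hat q$ outside $S$, then
$$W(q)-W(\hat q)\le\frac{A+\xi_k}{k}\sum_j(\hat q_j-q_j).$$

*Proof:* Since $\xi_k$ will be nonincreasing, it suffices to treat $|S|=k$. The left side is at most $L_S(q)-L_S(\hat q)$. The function $L_S$ is affine in each coordinate $j\in S$. By Lemma 2, its absolute slope anywhere in $Q_N$ is at most
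$$a_k+\beta\kappa\,E\frac{w(M)}{M+1},$$
where $M$ counts the good channels in $S\setminus\{j\}$. Since $EM\ge(k-1)\lambda_0$, the second term is $o(1/k)$ by (4). Also $a_k\le A/k$. Changing the coordinates one at a time completes the proof. ∎

### B. Properties of the decision regions

***Theorem 1:*** There is a constant $k_0$, independent of $N$, such that the following hold.

(a) Let $S$ be optimal at $p$, with $|S|\ge k_0$. If $p\in Q_N$ or $\bar p_S\ge\sigma$, then $S$ is sorted.

(b) If $q$ is separated and $m(q)\ge k_0$, then $\Lambda(q)$ is the unique optimal action at $q$.

*Proof:* (a) Put $k=|S|$. Suppose $i\in S$ and $j\notin S$ have $y=p_i<x=p_j$. Let $S'$ be $S$ with $i$ replaced by $j$.

Let $F(u,v)$ be the expectation of $W$ when coordinates $i,j$ are set to $T(u),T(v)$ and the other coordinates are updated as under $S$. By Lemma 1, $F$ is symmetric, nonincreasing and separately concave. We have
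$$L_S-L_{S'}=a_k(x-y)+\beta\big[yF(1,x)+(1-y)F(0,x)-xF(1,y)-(1-x)F(0,y)\big].$$
Put $\mu=(x-y)/(1-y)$, so that $x=(1-\mu)y+\mu$. Concavity gives $F(u,x)\ge(1-\mu)F(u,y)+\mu F(u,1)$. The bracket is therefore at least
$$\mu\big[yF(1,1)+(1-y)F(0,1)-F(1,y)\big]\ge\mu\big[F(1,1)-F(1,y)\big].$$
Hence
$$L_S-L_{S'}\ge(x-y)(a_k-\beta G),\qquad G=\frac{F(1,y)-F(1,1)}{1-y}. \tag{6}$$

Let $M$ count the good channels in $S\setminus\{i\}$. If $p\in Q_N$, then $1-y\ge1-\lambda$ and $EM\ge(k-1)\lambda_0$. Lemma 2 and (4) give $G=o(1/k)$.

If instead $\bar p_S\ge\sigma$, then $EM\ge k\sigma-1$. Each vector appearing in $F(1,1)$ has at least $M+2$ coordinates equal to $\lambda$, including $i$ and $j$. By Lemma 1(c), its optimal actions contain all of them. Lemma 3 and (4) give
$$G\le\sigma E\frac{A+\xi_{M+1}}{M+1}\le\frac{A+o(1)}k .$$
Since $a_k\sim A/k$ and $\beta<1$, the bound (6) is positive for large $k$ in both cases. This contradicts the optimality of $S$.

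(b) Write $\Lambda=\Lambda(q)$ and $m=m(q)$. By Lemma 1(c), we only need to exclude $S=\Lambda\cup J$, where $J$ consists of $n\ge1$ other channels. By (1), $\epsilon_m-\epsilon_{m+n}=O\big(\frac{n}{m(m+n)}\big)$. Therefore
$$\ell_S-\ell_\Lambda\ge\big[A_1(\lambda-T(\lambda))-O(1/m)\big]\frac n{m+n}. \tag{7}$$

Couple the two actions so that they see the same outcomes on $\Lambda$, with $M$ good channels there. Raising the coordinates of $q^\Lambda$ in $J$ to $\lambda$ gives a vector that dominates $q^S$. Lemmas 1(d) and 2 then give
$$W(q^\Lambda)-W(q^S)\le w(M)\min\Big\{1,\frac{\kappa n}{M+1}\Big\}.$$
Since $M$ is $\mathrm{Bin}(m,\lambda)$, the expectation is $o(1)\min\{1,n/m\}$ as $m\to\infty$, uniformly in $n$. Also $\min\{1,n/m\}\le2n/(m+n)$. For large $m$ the future gain is thus smaller than the immediate cost (7), and $L_S>L_\Lambda$. ∎

When the number of channels is prescribed, a sorted action is always optimal [6]. Here the size condition in Theorem 1(a) cannot be removed.

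***Proposition 1:*** There are a system satisfying (A1)–(A3) and a belief $p\in Q_5$ at which no sorted action is optimal.

*Proof:* We start with static channels, $\lambda_0=0$ and $\lambda_1=1$, and perturb at the end. For small $\eta>0$, take $C_k=0$ and $R_k=u_k/k$, where
$$u_1=u_2=1,\qquad u_k=1+\eta^2\ \ (k\ge3),\qquad \beta=1-\eta^4,\qquad p=(1,2\eta,\eta,\eta,\eta).$$
Measure regret against a transmitter that knows the states and uses exactly the good channels. The regret in a slot is nonnegative. It is within $\eta^2$ of the fraction of used channels that are bad, where this fraction is taken to be $1$ for the empty action.

Consider a state with $d\in\{1,2\}$ channels known to be good and at least $3-d$ untested channels. If an optimal action tests nothing, the state does not change, and repeating that action forever is optimal. With probability at least $\eta^2$ there are three or more good channels, so the regret is then at least $\eta^4/(1-\beta)=1$. If an optimal action tests something, the expected bad fraction is at least $(1-2\eta)/(d+1)$. In either case, the optimal regret from this state is at least $1/(d+1)-O(\eta)$.

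Up to symmetry, the sorted actions at $p$ are the sets $\{1,\dots,k\}$. If such an action were optimal, the optimal regret would be at least the following.

| $k$ | lower bound |
|---|---|
| $0$ or $1$ | $1$ |
| $2$ | $\frac12+\frac12-O(\eta)$ |
| $3$ | $\frac23+\frac12-O(\eta)$ |
| $4$ | $(\frac34-\eta)+4\eta\cdot\frac13-O(\eta^2)=\frac34+\frac\eta3-O(\eta^2)$ |
| $5$ | $\frac45-O(\eta)$ |

For $k=4$, the second term comes from the event that exactly one new good channel is found.

Now use $\{1,3,4,5\}$ first. If exactly one of channels $3,4,5$ is good, use channel 2 together with the two known good channels in the next slot. In all other slots, use exactly the known good channels, which incurs no regret. The total regret is at most
$$\Big(\frac34-\frac{3\eta}4\Big)+3\eta\cdot\frac13+O(\eta^2)=\frac34+\frac\eta4+O(\eta^2).$$
So, for a fixed small $\eta$, every sorted action is strictly suboptimal.

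Finally, replace $u_k$ by $u_k+\zeta k/(k+1)$, and set $C_k=\zeta R_k$, $\lambda_0=\zeta$ and $\lambda_1=p_1=1-\zeta$. For small $\zeta>0$, assumptions (A1)–(A3) hold, with strict monotonicity, and $p\in Q_5$. For fixed $\beta$, action values are uniform limits of finite-horizon values and so are continuous in these parameters. Strict suboptimality therefore persists. ∎

### C. Reduction to a one-dimensional state space

Imagine $m$ channels of belief $\lambda$ and an unlimited supply of channels of belief $\omega$, of which $n$ are added in the current slot. This suggests the equation
$$h(m)=\inf_{n\ge0}\Big\{\epsilon_{m+n}+na_{m+n}(\lambda-\omega)+\beta Eh\big(\mathrm{Bin}(m,\lambda)+\mathrm{Bin}(n,\omega)\big)\Big\}, \tag{8}$$
where the binomials are independent and the middle term is $0$ for $n=0$.

The right side defines a monotone contraction on bounded sequences, and it preserves the class of nonincreasing sequences. So (8) has a unique bounded solution $h$, which is nonincreasing. Taking $n=0$ shows that $0\le h\le w$. Below, $x^{[n]}$ denotes $n$ coordinates equal to $x$.

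***Lemma 4:***

(a) There is a function $\rho$, with $\rho(\eta)\to\rho(0)=0$ as $\eta\downarrow0$, such that $W(q)\ge h(m(q))-\rho(\eta)$ whenever all coordinates of $q\in Q_N$ outside $\Lambda(q)$ are at most $\omega+\eta<\lambda$.

(b) $W(\lambda^{[m]},\omega^{[n]})\downarrow h(m)$ as $n\to\infty$.

(c) For $m\ge k_0$, we have $h(m)=\epsilon_m+\beta Eh(\mathrm{Bin}(m,\lambda))$.

*Proof:* (a) Let $Y$ be the supremum of $h(m(q))-W(q)$ over the vectors in question. An optimal action $S$ at such a vector consists of $\Lambda(q)$ and some number $n$ of other channels. Write $m=m(q)$. The next belief is again such a vector, and $m(q^S)$ is stochastically at most $\mathrm{Bin}(m,\lambda)+\mathrm{Bin}(n,\omega+\eta)$. Also
$$\ell_S(q)\ge\epsilon_{m+n}+na_{m+n}(\lambda-\omega)-A\eta .$$
Replacing $\omega+\eta$ by $\omega$ in the second binomial raises the expectation of $h$ by at most
$$\delta(\eta)=\sup_n\min\big\{n\eta\,h(0),\ Eh(\mathrm{Bin}(n,\omega))\big\}.$$
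The first bound comes from coupling the binomials, and the second from monotonicity and nonnegativity of $h$. Since $h(m)\to0$, we have $\delta(\eta)\to0$.

By (8), $W(q)\ge h(m)-A\eta-\delta(\eta)-\beta Y$. Hence $Y\le\rho(\eta):=(A\eta+\delta(\eta))/(1-\beta)$.

(b) The decreasing limit $\bar h(m)$ exists by Lemma 1(a), and $\bar h\ge h$ by part (a). Use the $m$ channels of belief $\lambda$ and a fixed number of the others, delete those found bad, and let the number of unused channels tend to infinity. This shows that $\bar h$ is at most its image under the contraction in (8). Iterating gives $\bar h\le h$.

(c) By Theorem 1(b), with $M$ distributed as $\mathrm{Bin}(m,\lambda)$,
$$W(\lambda^{[m]},\omega^{[n]})=\epsilon_m+\beta EW(\lambda^{[M]},\lambda_0^{[m-M]},\omega^{[n]}).$$
The value inside the expectation lies between $h(M)$ and $W(\lambda^{[M]},\omega^{[n]})$. Let $n\to\infty$. ∎

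Let $M_t$ be the chain that starts at $M_0=m\ge k_0$ and moves from $j$ to $\mathrm{Bin}(j,\lambda)$. Let $\tau$ be the first time that $M_t<k_0$. Lemma 4(c) and $h(M_\tau)\ge h(k_0)\ge\epsilon_{k_0}$ give
$$h(m)=E\Big[\sum_{t<\tau}\beta^t\epsilon_{M_t}+\beta^\tau h(M_\tau)\Big]\ge\max\big\{\epsilon_m,\ \epsilon_{k_0}E\beta^\tau\big\}. \tag{9}$$

The two lower bounds explain the transition. The first is the rate deficit, of order $1/m$. The second is the discounted cost of running out of reliable channels, which happens after about $\ln m/\ln(1/\lambda)$ slots. Define
$$\gamma=\frac{\ln\beta}{\ln\lambda},\qquad f(j)=h(j)-\beta Eh(\mathrm{Bin}(j,\lambda)).$$
Sums like the one in part (iii) below are familiar from the analysis of algorithms [13].

***Lemma 5:*** As $m\to\infty$:

(i) If $\beta<\lambda$, then $h(m)\sim D/m$, where $D=b\lambda/(\lambda-\beta)$.

(ii) If $\beta=\lambda$, then $h(m)\sim\dfrac{b\ln m}{m\ln(1/\lambda)}$.

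(iii) If $\beta>\lambda$, then $h(m)\sim H(m)$, where
$$H(x)=\sum_{s\in\mathbb Z}\beta^sEf\big(\mathrm{Poisson}(x\lambda^s)\big),\qquad x>0.$$
The function $H$ is positive and continuous, and $H(x/\lambda)=\beta H(x)$. In particular, $h(m)=\Theta(m^{-\gamma})$.

In all three cases, $h(m')\sim h(m)$ whenever $m'\sim m\to\infty$.

*Proof:* Telescoping gives
$$h(m)=\sum_{t\ge0}\beta^tEf(\mathrm{Bin}(m,\lambda^t)). \tag{10}$$
By Lemma 4(c) and (1), $f(j)=\frac b{j+1}+O\big(\frac1{(j+1)(j+2)}\big)$ for all $j\ge0$. If $X$ is $\mathrm{Bin}(m,x)$, then
$$E\frac1{X+1}=\frac{1-(1-x)^{m+1}}{(m+1)x},\qquad E\frac1{(X+1)(X+2)}\le\frac1{(mx)^2}.$$
It follows that
$$mx\,Ef(X)=\begin{cases}b+O(1/(mx)),& mx\ge1,\\ O(mx),& mx<1.\end{cases} \tag{11}$$

For (i), multiply (10) by $m$. By (11), term $t$ is $O((\beta/\lambda)^t)$ and tends to $b(\beta/\lambda)^t$. Dominated convergence applies.

For (ii), summing (11) over $x=\lambda^t$ gives $mh(m)=b\ln m/\ln(1/\lambda)+O(1)$.

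For (iii), term $s$ of $H(x)$ is $O(\beta^s\min\{1,\lambda^{-s}\})$, locally uniformly in $x$. This bound is summable because $\lambda<\beta<1$, so $H$ is continuous. Shifting $s$ gives the scaling relation.

Suppose $n\to\infty$ and $m\lambda^n\to x>0$. Put $t=n+s$ in (10). By (11), the terms of $\beta^{-n}h(m)$ obey the same summable bound. The Poisson limit of the binomial therefore gives $\beta^{-n}h(m)\to H(x)$.

By (9), $h(m)\ge\epsilon_{k_0}\beta^n(1-\lambda^n)^m$, so $H(x)\ge\epsilon_{k_0}e^{-x}>0$. Choosing $n$ with $m\lambda^n\in[1,1/\lambda)$ and passing to subsequences yields $h(m)\sim H(m)$.

The last assertion is immediate in (i) and (ii). In (iii) it holds because $x^\gamma H(x)$ is a positive, continuous, periodic function of $\ln x$. ∎

***Theorem 2:*** The following hold uniformly in $N$ and in $q\in Q_N$.

(a) If $q$ is separated and $m(q)\to\infty$, then $W(q)\sim h(m(q))$.

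(b) If $|S|\to\infty$ and $\bar q_S\to\lambda$, then
$$L_S(q)\sim A(\lambda-\bar q_S)+h(|S|). \tag{12}$$

*Proof:* (a) Put $m=m(q)$. By Theorem 1(b), the optimal policy uses exactly $\Lambda$ until its size falls below $k_0$. That size is the chain $M_t$. Let $q(\tau)$ be the belief at time $\tau$. Comparison with (9) gives
$$W(q)-h(m)=E\big[\beta^\tau\big(W(q(\tau))-h(M_\tau)\big)\big].$$

Fix a large $n$. Except with probability exponentially small in $m$, at least $n$ channels are found bad in slot 0 and $\tau>n$. On this event, every coordinate of $q(\tau)$ outside $\Lambda(q(\tau))$ is at most $\omega+\sigma^n$. At least $n$ of these coordinates are at least $T^n(\lambda_0)$. Lemmas 4(a) and 1(a) give
$$h(M_\tau)-\rho(\sigma^n)\le W(q(\tau))\le W\big(\lambda^{[M_\tau]},T^n(\lambda_0)^{[n]}\big).$$

For fixed $j$ and $n'$, deletion and continuity show that
$$\limsup_{n\to\infty}W\big(\lambda^{[j]},T^n(\lambda_0)^{[n]}\big)\le W(\lambda^{[j]},\omega^{[n']}).$$
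The right side tends to $h(j)$ as $n'\to\infty$. Only finitely many values $j=M_\tau<k_0$ occur. So there are numbers $\rho_n\to0$ and $c_n>0$ such that, for each large $n$ and all sufficiently large $m$,
$$|W(q)-h(m)|\le\rho_nE\beta^\tau+e^{-c_nm}.$$
Divide by $h(m)$ and use both bounds in (9). Then let $m\to\infty$, followed by $n\to\infty$.

(b) Put $k=|S|$. The vector $q^S$ is separated, and $m(q^S)$ is a sum of independent Bernoulli variables with mean $k\bar q_S\sim\lambda k$. Any fixed relative deviation from $\lambda k$ has probability exponentially small in $k$, whereas $h$ decays only polynomially. Part (a) and the last assertion of Lemma 5 give
$$EW(q^S)\sim h(\lfloor\lambda k\rfloor)\sim Eh(\mathrm{Bin}(k,\lambda)).$$
The three terms of $L_S=\epsilon_k+A_k(\lambda-\bar q_S)+\beta EW(q^S)$ are nonnegative, and $A_k\to A$. Lemma 4(c) now gives (12). ∎

## IV. Volumes of the Decision Regions

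We say that an asymptotic statement holds *on almost all* of a cube if it holds on sets whose normalized volume tends to $1$ as $N\to\infty$. It is required to hold uniformly over the beliefs in these sets and over all actions optimal at them. Throughout this section, $S$ is an optimal action and $K=|S|$.

Let $U_{(1)}<\dots<U_{(N)}$ be the order statistics of independent uniform variables $U_1,\dots,U_N$ on $[0,1]$. They are jointly distributed as $\Sigma_i/\Sigma_{N+1}$, where the $\Sigma_i$ are partial sums of independent unit exponentials. By the strong law, $\max_{i\ge\ln N}|NU_{(i)}/i-1|\to0$ in probability. So, on sets of probability tending to $1$,
$$U_{(i)}=(1+o(1))\frac iN+O\Big(\frac{\ln N}N\Big)\quad\text{uniformly in }1\le i\le N. \tag{13}$$
The proofs below work along an arbitrary sequence of beliefs from these sets. We write $S_k$ for the sorted action with $k$ channels.

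***Theorem 3:*** On almost all of the inner cube $Q_N$, every optimal action is sorted, and its size satisfies the following.

(i) If $\beta<\lambda$, then $K\sim\sqrt{\dfrac{2b\lambda N}{A\sigma(\lambda-\beta)}}$.

(ii) If $\beta=\lambda$, then $K\sim\sqrt{\dfrac{bN\ln N}{A\sigma\ln(1/\lambda)}}$.

(iii) If $\beta>\lambda$, then $K=\Theta(N^\alpha)$, where
$$\alpha=\frac{\ln\lambda}{\ln(\beta\lambda)}\in\Big(\frac12,1\Big).$$
More precisely, along any sequence of integers $N,n$ with $N(\beta\lambda)^n\to\nu\in(0,\infty)$, every limit point of $K\lambda^n$ minimizes $A\sigma x/(2\nu)+H(x)$ over $x>0$.

In each case $W(q)=\Theta(K/N)$.

*Proof:* Write $q_j=\lambda-\sigma U_j$, and put
$$J_N(k)=\frac{A\sigma k}{2N}+h(k).$$
By (9), $J_N$ is bounded below by a constant times $N^{-1/2}$, so the additive error in (13) is negligible. Theorem 2(b) gives $L_{S_k}(q)\sim J_N(k)$ whenever $k\to\infty$ and $k=o(N)$.

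Taking $k=\lceil\sqrt N\rceil$ shows that $W(q)\to0$. Since $0\le\ell_S(q)\le W(q)$, equation (2) forces $K\to\infty$ and $\bar q_S\to\lambda$. Thus $S$ is sorted by Theorem 1(a), and $K=o(N)$ by (13). A minimizer of $J_N$ also tends to infinity and is $o(N)$, because $\min J_N\to0$. Therefore
$$W(q)\sim J_N(K)\sim\min_kJ_N(k). \tag{14}$$

In the three cases respectively, Lemma 5 gives the following limits, with arguments rounded to integers:
$$\sqrt N\,J_N(x\sqrt N)\to\frac{A\sigma x}2+\frac Dx,$$
$$\sqrt{\frac N{\ln N}}\;J_N\big(x\sqrt{N\ln N}\big)\to\frac{A\sigma x}2+\frac b{2x\ln(1/\lambda)},$$
$$\beta^{-n}J_N(x\lambda^{-n})\to\frac{A\sigma x}{2\nu}+H(x).$$
The convergence is locally uniform in $x>0$. The rescaled functions diverge if $x\to\infty$, because of the linear term. They also diverge if $x\to0$, because $h$ is nonincreasing and the limits diverge at $0$.

By (14), the rescaled $K$ stays in a compact subset of $(0,\infty)$, and each of its limit points minimizes the limit function. The first two limit functions have unique minimizers, which give (i) and (ii). For the order in (iii), choose $n$ with $N(\beta\lambda)^n\in[1,1/(\beta\lambda))$ and pass to subsequences; here $\lambda^{-n}=\Theta(N^\alpha)$. The order of $W$ follows from the same scalings. ∎

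The exponent $\alpha$ depends neither on $\lambda_0$ nor on the rewards. The values $\beta=\lambda_1=0.9$, used for the main numerical example of [1], lie exactly at the transition.

We now turn to the full cube, over which [1] computes its volumes. For $\beta<\lambda$, define
$$\psi(x)=\begin{cases}\sqrt{A\sigma(2D-A\sigma x^2)},& A\sigma x^2\le D,\\ D/x,& A\sigma x^2>D.\end{cases}$$
Call an action *myopic* if it maximizes the immediate reward.

***Theorem 4:*** On almost all of $[0,1]^N$, every optimal action is sorted and has size $K=\Theta(\sqrt N)$. Myopic actions there have size asymptotic to $\sqrt{2rN/A}$. Moreover:

(i) If $\beta<\lambda$, every limit point of $K/\sqrt N$ minimizes $r/x+Ax/2+\beta\psi(x)$ over $x>0$. All such minimizers exceed $\sqrt{2r/A}$.

(ii) If $\beta\ge\lambda$, then $K\sim\sqrt{2rN/A}$.

*Proof:* Write $p_j=1-U_j$. The vector $T(p)$, with coordinates $\lambda-\sigma U_j$, is the one treated in Theorem 3. For an action $S'$ of size $k$, put
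$$e_{S'}=R-g_{S'}(p)=(R-kR_k)+A_k(1-\bar p_{S'}),$$
with $e_\emptyset=R$. Here $R-kR_k>0$ for every $k$, by (A1) and $r>0$. Optimal actions minimize $e_{S'}+\beta EW(p^{S'})$, and myopic actions minimize $e_{S'}$. By (13),
$$e_{S_k}\sim\frac rk+\frac{Ak}{2N}\qquad(k\to\infty). \tag{15}$$
This gives the myopic size, and shows that $e^*:=\min_{S'}e_{S'}\sim\sqrt{2rA/N}$.

Compare the optimal action $S$ with a myopic one, and apply Lemma 1(b) to the latter. We get
$$e_S+\beta EW(p^S)\le e^*+\beta W(T(p)). \tag{16}$$
The right side tends to $0$ by Theorem 3. So $K\to\infty$ and $\bar p_S\to1$, and Theorem 1(a) shows that $S$ is sorted.

(i) Now $W(T(p))=O(N^{-1/2})$, so (15) and (16) give $K=\Theta(\sqrt N)$. We claim that
$$\sqrt N\,EW(p^{S_k})\to\psi(x)\quad\text{whenever }k/\sqrt N\to x\in(0,\infty). \tag{17}$$

Let $q=p^{S_k}$. Applying (12) to the best $\lceil\sqrt N\rceil$ channels outside $S_k$ shows that $W(q)=O(N^{-1/2})$ for every outcome. The number $Z$ of bad channels in $S_k$ has mean $\sum_{i\le k}U_{(i)}=O(1)$. It therefore suffices to consider outcomes with $Z\le\ln N$.

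For such an outcome, the deficits $\lambda-q_j$ in increasing order begin with $k-Z$ zeros, followed by $\sigma U_{(i)}$ for $i>k$. For $y\ge x$, a sorted action of size $(y+o(1))\sqrt N$ thus has mean deficit
$$\frac1{\sqrt N}\Big(\frac{\sigma(y^2-x^2)}{2y}+o(1)\Big).$$
An optimal action at $q$ has at least $k-Z$ channels by Lemma 1(c), and it is sorted by Theorem 1(a). Its size is $O(\sqrt N)$, because its immediate loss is $O(N^{-1/2})$. By (12) and Lemma 5(i),
$$\sqrt N\,W(q)\to\min_{y\ge x}\Big\{\frac{A\sigma(y^2-x^2)}{2y}+\frac Dy\Big\}.$$
The minimum is attained at $y^2=\max\{x^2,\,2D/(A\sigma)-x^2\}$ and equals $\psi(x)$. This proves (17).

Equations (15) and (17) give the assertion about limit points. The function $\psi$ is continuously differentiable, with $\psi'<0$. Any minimizer therefore satisfies $r/x^2=A/2+\beta\psi'(x)<A/2$.

(ii) Here the future loss is much larger than $e^*$, so we bound its dependence on $S$ directly. Let $\hat q$ be $T(p)$ with the coordinates in $S$ raised to $\lambda$. Let $S'$ be optimal at $\hat q$, and put $K'=|S'|$. By Lemma 1(c), $S'\supseteq S$, so $K'\ge K$.

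Since $W(\hat q)\le W(T(p))\to0$, equation (12) applies to $S'$. Together with (14), it gives $h(K')\le(1+o(1))\min J_N$. For $\beta\ge\lambda$, Lemma 5 and Theorem 3 show that $\min J_N=o\big(h(\lceil x\sqrt N\rceil)\big)$ for every fixed $x>0$. As $h$ is nonincreasing, it follows that
$$K'/\sqrt N\to\infty. \tag{18}$$

Every outcome satisfies $p^S\le\hat q$. Lemma 3 therefore gives
$$W(T(p))-EW(p^S)\le W(T(p))-W(\hat q)\le\frac{A+o(1)}{K'}\,\sigma K(1-\bar p_S)\le(\sigma+o(1))\frac K{K'}\,e_S .$$
Substituting into (16),
$$\Big(1-(\beta\sigma+o(1))\frac K{K'}\Big)e_S\le e^*. \tag{19}$$
Since $K\le K'$ and $\beta\sigma<1$, we first get $e_S=O(N^{-1/2})$, and hence $K=O(\sqrt N)$. By (18), $K/K'\to0$. Now (19) gives $e_S\sim e^*$, and (15) gives $K\sim\sqrt{2rN/A}$. ∎

For Shannon rates with $C_k=\theta R_k$, part (ii) reads $K\sim\sqrt{PN/(1+\theta)}$. It is the patient transmitter whose first action has the myopic size. The proof shows why: it will use far more than $\sqrt N$ channels in the next slot, so feedback from the first $\sqrt N$ is worth little.

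The comparison in [1] is between individual regions rather than unions of regions. The intermediate actions win that comparison too.

***Corollary 1:*** There is a constant $c>0$ such that, for all large $N$, each region $\Phi_S\subseteq[0,1]^N$ with $|S|\in\{0,1,N\}$ has volume at most $e^{-cN}$. Some region with $|S|=\Theta(\sqrt N)$ has volume at least $e^{-O(\sqrt N\ln N)}$.

*Proof:* Fix $\delta>0$ small and then $m$ large, so that
$$(R-mR_m)+A\delta+\beta Ew(\mathrm{Bin}(m,1-\delta))<\min\{R-R_1,\ A_1/4\}.$$
Outside a set of exponentially small volume, $p$ has at least $m$ coordinates above $1-\delta$, and the average of all its coordinates is at most $3/4$. The action $S'$ that uses $m$ of those coordinates has $e_{S'}+\beta EW(p^{S'})$ at most the left side. An action $S$ of size $0$, $1$ or $N$ has $e_S$ at least the right side, so it is not optimal.

By Theorem 4, the regions with $|S|=\Theta(\sqrt N)$ cover at least half of the cube for large $N$. There are $e^{O(\sqrt N\ln N)}$ of them, which gives the second claim. ∎

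A region of small volume can still be visited. For example, take $C_k=\theta R_k$ and $\omega\ge\theta/(1+\theta)$. At the stationary belief, using all channels maximizes the immediate reward, so it is optimal by Lemma 1(b). The volumes describe a typical initial belief, while Theorems 1 and 2 also apply along trajectories.

## V. Conclusion

Under (A1)–(A3), we have determined which decision regions fill the belief space of the $N$-channel power allocation problem. The choice between one channel and all channels seen at $N=3$ does not persist. Almost all of the volume belongs to sorted actions whose size tends to infinity but is $o(N)$. The threshold $\beta=\lambda_1$ changes the growth exponent on the inner cube, and it decides whether the myopic size is asymptotically correct on the full cube.

Several questions remain. We have not estimated $k_0$, and our estimates are not uniform as $\beta\to1$. We do not know whether five channels are the fewest for which Proposition 1 holds, or whether the periodic factor $x^\gamma H(x)$ can be constant. Reward sequences with unbounded $kR_k$ lie outside (A2) and need a separate analysis.

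## References

[1] J. Li, J. Tang and B. Krishnamachari, "Optimal power allocation over multiple identical Gilbert-Elliott channels," arXiv:1303.6771, 2013.

[2] J. Tang, P. Mansourifard and B. Krishnamachari, "Power allocation over two identical Gilbert-Elliott channels," arXiv:1203.6630, 2012.

[3] W. Jiang, J. Tang and B. Krishnamachari, "Optimal power allocation policy over two identical Gilbert-Elliott channels," arXiv:1210.3609, 2012.

[4] Q. Zhao, B. Krishnamachari and K. Liu, "On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, 2008.

[5] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

[6] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: a case of restless bandits with multiple plays," arXiv:0910.1954, 2009.

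[7] K. Wang and L. Chen, "On the optimality of myopic sensing in multi-channel opportunistic access: the case of sensing multiple channels," arXiv:1103.1784, 2011.

[8] Y. Sun and M. L. Honig, "Asymptotic capacity of multicarrier transmission with frequency-selective fading and limited feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] M. Agarwal and M. L. Honig, "Wideband fading channel capacity with training and partial feedback," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Operations Research*, vol. 21, 1973.

[11] S. M. Ross, *Applied Probability Models with Optimization Applications*. Holden-Day, 1970.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[13] P. Flajolet, X. Gourdon and P. Dumas, "Mellin transforms and asymptotics: harmonic sums," *Theoretical Computer Science*, vol. 144, 1995.
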